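\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}

\title{Deterministic construction of sparse binary and ternary matrices of general row size from nearly consecutive integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sasmal, Naidu, Sastry and Jampana proved that a binary compressed sensing matrix with $m$ rows exists whenever $m>1$ is not of the form $p$, $p^2$ or $pq$ for primes $p,q$. Their proof factorizes $m$ and composes matrices built over finite fields. We write $m$ as a sum of nearly consecutive integers instead, and obtain a proof of a few lines that uses neither primes nor fields. It applies to every $m\geq 8$, reproduces every density and coherence bound obtained in their proof, and reaches coherence $1/\lfloor m^{1/3}\rfloor$ for all such $m$.
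\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) recovers a sparse vector from a small number of linear measurements. Two features of the measurement matrix are of interest here. Small coherence guarantees recovery, and small density (the proportion of nonzero entries) makes the measurements cheap to compute. A binary matrix has both features if its columns are sparse and any two of them share only a small fraction of their ones.

Algebraic constructions of such matrices come in special sizes. R. DeVore \cite{devore} used polynomials over $\mathbb{F}_q$ to obtain matrices of size $q^2\times q^{r+1}$. P. Sasmal et al.\ \cite{source} (see also \cite{spl}) gave a rule for composing binary matrices, and used it to prove that every row size other than $p$, $p^2$ and $pq$ is attained \cite[Theorem 4.1]{source}. Their argument needs DeVore's matrices, a composition lemma, three cases for the factorization of $m$, and an induction on the number of prime factors. R. R. Naidu et al.\ \cite{euler} covered all row sizes other than $p$ and $p^2$ by means of Euler squares, and \cite{ges} extended that method to larger overlaps. Each of these proofs rests on finite fields and on a product rule that goes back to H. F. MacNeish \cite{macneish} and K. A. Bush \cite{bush}. The resulting coherence depends on how $m$ factorizes. One can also append zero rows to a DeVore matrix of nearby size. This gives coherence of order $m^{-1/2}$, but it still needs a field of suitable order, and the added rows measure nothing.

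The factorization enters because the $k$ row blocks are all given the same size, which makes $m$ a product. With unequal blocks, $m$ is only a sum. Matrices whose blocks record the residue of the column index modulo different integers are well known. D. Eppstein et al.\ \cite{egh} used them in group testing and J. Bailey et al.\ \cite{bis} in CS, both with pairwise coprime moduli. Closest to this note is the light Chinese design of Y. Erlich et al.\ \cite{erlich}, which asks only that any two moduli have a large least common multiple. The matrices below are of this known type. What we add is a choice of moduli that has a prescribed sum and needs no coprimality: integers that are close together cannot have a small common multiple. This choice gives:
\begin{itemize}
\item A proof of the theorem on general row sizes without finite fields, factorization, composition, cases or induction.
\item A stronger conclusion: for every $k\geq2$ and every $m\geq k^3$, there are binary and ternary CS matrices with $m$ rows, density $k/m$ and coherence at most $1/k$.
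\end{itemize}
The theorem of \cite{source} does not prescribe the number of columns, and our matrices may have fewer columns than the composed ones. For completeness we also recover the column counts of \cite{source}, by a short form of the classical product argument.

Section 2 fixes the terminology. Section 3 describes the matrices, and section 4 proves the theorem. Section 5 treats ternary and composed matrices, and section 6 concludes.

\section{Basics of Compressed Sensing:}

Let $\Phi$ be a real $m\times M$ matrix with nonzero columns $\Phi_i$. Its coherence is
\[
\mu(\Phi)=\max_{i\neq j}\frac{|\langle\Phi_i,\Phi_j\rangle|}{\|\Phi_i\|_2\|\Phi_j\|_2}.
\]
The overlap of two columns is the number of rows in which both are nonzero. The matrix has the Restricted Isometry Property (RIP) of order $s$ with constant $\delta_s<1$ if
\[
(1-\delta_s)\|z\|_2^2\leq\|\Phi z\|_2^2\leq(1+\delta_s)\|z\|_2^2
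\]
whenever $z$ has at most $s$ nonzero entries. If $\delta_{2s}<\sqrt2-1$, then $l_1$ minimization recovers every such $z$ from $\Phi z$ \cite{candes}. Coherence controls RIP through the following standard fact (see, for example, \cite[Theorem 3]{bis}).

\begin{proposition}\label{prop:rip}
A matrix with unit columns and coherence at most $\mu$ has RIP of order $s$ with $\delta_s=(s-1)\mu$, provided this number is less than $1$.
\end{proposition}
\begin{proof}
If $z$ has at most $s$ nonzero entries, the Cauchy--Schwarz inequality gives
\[
\bigl|\|\Phi z\|_2^2-\|z\|_2^2\bigr|\leq\mu\sum_{i\neq j}|z_iz_j|=\mu\bigl(\|z\|_1^2-\|z\|_2^2\bigr)\leq(s-1)\mu\|z\|_2^2 .
\]
\end{proof}

The term binary CS matrix is not formally defined in \cite{source}. The matrices obtained there have more columns than rows, $k$ ones in each column, and overlaps at most $r<k$. We use the term in this sense. Since the quality of such a matrix depends on $k$ and $r$, we keep both parameters in our statements.

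\section{Construction Procedure:}

Fix integers $k>r\geq1$ and $m\geq k^3$.

\medskip
{\bf Step-1:} Divide with remainder to write $m-\frac{k(k-1)}{2}=kn+e$ with $0\leq e<k$. Take the integers $n,n+1,\ldots,n+k-1$ and add $1$ to the last $e$ of them. This produces moduli
\[
n=n_1<n_2<\cdots<n_k\leq n+k,\qquad n_1+n_2+\cdots+n_k=m .
\]
In particular $m\leq n+(k-1)(n+k)$. Together with $m\geq k^3$, this gives
\begin{equation}\label{eq:size}
m\leq kn+k(k-1)\qquad\text{and}\qquad n>k(k-1).
\end{equation}

{\bf Step-2:} Let $M$ be the least positive integer divisible by at least $r+1$ of the moduli.

\medskip
{\bf Step-3:} Form an $m\times M$ matrix $\Phi$ with $k$ row blocks, numbering the rows of the $l^{th}$ block by $0,1,\ldots,n_l-1$. For $x=0,1,\ldots,M-1$, column $x$ has a single $1$ in the $l^{th}$ block, in row $x\bmod n_l$.

\begin{lemma}\label{lem:overlap}
Any two columns of $\Phi$ have overlap at most $r$. Hence $\mu(\Phi)\leq r/k$.
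\end{lemma}
\begin{proof}
Columns $x<x'$ share a $1$ in the $l^{th}$ block exactly when $n_l$ divides $x'-x$. Since $0<x'-x<M$, this happens for at most $r$ values of $l$. Every column has norm $\sqrt{k}$.
\end{proof}

\begin{theorem}\label{thm:rip}
The matrix $\Phi/\sqrt{k}$ has RIP of every order $s<\frac kr+1$, with $\delta_s=(s-1)\frac rk$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:rip} with the bound of Lemma \ref{lem:overlap}.
\end{proof}

\subsection{Example:}
For $m=8$, $k=2$ and $r=1$, the moduli are $3$ and $5$, so $M=15$ and
\[
\Phi=\left(\begin{array}{*{15}c}
1&0&0&1&0&0&1&0&0&1&0&0&1&0&0\\
0&1&0&0&1&0&0&1&0&0&1&0&0&1&0\\
0&0&1&0&0&1&0&0&1&0&0&1&0&0&1\\
\hline
1&0&0&0&0&1&0&0&0&0&1&0&0&0&0\\
0&1&0&0&0&0&1&0&0&0&0&1&0&0&0\\
0&0&1&0&0&0&0&1&0&0&0&0&1&0&0\\
0&0&0&1&0&0&0&0&1&0&0&0&0&1&0\\
0&0&0&0&1&0&0&0&0&1&0&0&0&0&1
\end{array}\right).
\]

\section{An application to general row sizes:}

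It remains to check that $\Phi$ has more columns than rows.

\begin{theorem}\label{thm:main}
Let $k>r\geq1$ and $m\geq k^3$. Then $\Phi$ is a binary CS matrix of row size $m$, with no zero row, density $k/m$ and coherence at most $r/k$. In particular, every $m\geq8$ is the row size of a binary CS matrix of coherence at most $1/\lfloor m^{1/3}\rfloor$.
\end{theorem}
\begin{proof}
Write $M=\alpha u=\beta v$, where $u<v$ are two of the moduli and $\alpha>\beta$ are positive integers. By \eqref{eq:size},
\[
\beta k\geq\beta(v-u)=(\alpha-\beta)u\geq n>k(k-1).
\]
Thus $\beta\geq k$ and $\alpha\geq k+1$. Using \eqref{eq:size} again,
\[
M=\alpha u\geq kn+n>kn+k(k-1)\geq m .
\]
Since $M$ exceeds every modulus, no row is zero. Each column has $k$ ones, and Lemma \ref{lem:overlap} bounds the overlaps and the coherence. For the last assertion, take $r=1$ and $k=\lfloor m^{1/3}\rfloor$.
\end{proof}

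\noindent\textbf{Remark-1:} Each of $2,\ldots,7$ has the form $p$, $p^2$ or $pq$, so Theorem \ref{thm:main} contains \cite[Theorem 4.1]{source}. (The value $m=1$ is tacitly excluded there, since all columns of a matrix with one row are parallel.)

\medskip
\noindent\textbf{Remark-2:} The condition $m\geq k^3$ excludes none of the parameters reached in the proof of \cite[Theorem 4.1]{source}. That proof composes at least two DeVore matrices, cut down to $k$ blocks each. Their block sizes are at least $k$, and $m$ is $k$ times the product of these sizes, so $m\geq k^3$. For the same $m$, $k$ and $r$, Theorems \ref{thm:rip} and \ref{thm:main} give the same density, coherence bound and RIP constants.

They often allow a larger $k$ as well. For $m=1002=2\cdot3\cdot167$, the proof in \cite{source} takes $k=2$ and gives coherence $1/2$. Here we may take any $k$ from $2$ to $10$. With $k=10$ and $r=1$, the moduli are $95,96,97,99,100,\ldots,105$, and $\Phi$ is a $1002\times1248$ matrix of coherence $1/10$.

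\medskip
\noindent\textbf{Remark-3:} For fixed $k$ and $r$, the number of columns has the largest possible order in $m$. Let $u_0<\cdots<u_r$ be moduli dividing $M$. By partial fractions,
\[
\frac{k!\,M}{u_0u_1\cdots u_r}=\sum_{i=0}^{r}\frac{M}{u_i}\cdot\frac{k!}{\prod_{j\neq i}(u_j-u_i)} .
\]
If $u_i=n+t$, the differences $u_j-u_i$ with $j\neq i$ are distinct nonzero integers in $[-t,k-t]$. Their product divides $t!\,(k-t)!$, and hence $k!$. The left side is therefore a positive integer, and
\[
M\geq \frac{n^{r+1}}{k!}>\frac{(m/k-k)^{r+1}}{k!}.
\]
In the other direction, if overlaps are at most $r$, then any $r+1$ rows lie in the support of at most one column. A binary matrix with $k$ ones per column therefore has at most $\binom{m}{r+1}/\binom{k}{r+1}$ columns. Both bounds have order $m^{r+1}$.

\section{Construction of ternary and composed matrices}

\subsection{Ternary matrices:}
The ternary existence theorem \cite[Theorem 5.1]{source} extends in the same way.

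\begin{theorem}
Theorem \ref{thm:main} also holds for matrices in which each of $0,1,-1$ occurs as an entry and no other value does.
\end{theorem}
\begin{proof}
As in \cite{source}, change some but not all of the ones of $\Phi$ to $-1$. Supports and column norms are unchanged, and the absolute inner product of two columns is at most their overlap.
\end{proof}

\subsection{Composed matrices:}
Nothing above uses composition. To account for the column sizes in \cite{source}, we record its composition rule in Kronecker form. The underlying argument is that of MacNeish and Bush \cite{macneish,bush}. Say that a binary matrix has type $(k,q,r)$ if it consists of $k$ blocks of $q$ rows, each column has a single $1$ in each block, and overlaps are at most $r$. Deleting blocks lowers $k$ and preserves the other conditions.

\begin{proposition}\label{prop:comp}
For $1\leq j\leq t$, let $\Psi^{j}$ have type $(k,q_j,r_j)$, with $M_j$ columns and blocks $A^j_1,\ldots,A^j_k$. Then the matrix with blocks $A^1_l\otimes\cdots\otimes A^t_l$, $1\leq l\leq k$, has $M_1\cdots M_t$ columns and type $(k,\,q_1\cdots q_t,\,\max_j r_j)$.
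\end{proposition}
\begin{proof}
A Kronecker product of standard basis vectors is a standard basis vector, and it determines its factors. Two distinct column indices $(x_1,\ldots,x_t)$ and $(x'_1,\ldots,x'_t)$ have $x_j\neq x'_j$ for some $j$. These columns can agree only in blocks where columns $x_j$ and $x'_j$ of $\Psi^j$ agree, and there are at most $r_j$ such blocks.
\end{proof}

\noindent\textbf{Remark-4:} For $t=2$, Propositions \ref{prop:comp} and \ref{prop:rip} give \cite[Lemma 3.1 and Theorem 3.2]{source}. For a prime power $q\geq k$, choose distinct $a_1,\ldots,a_k\in\mathbb{F}_q$. Following \cite{devore}, assign to each polynomial $f$ of degree at most $r<k$ the column with a $1$ in row $f(a_l)$ of the $l^{th}$ block. Two such polynomials agree in at most $r$ points, so this matrix has type $(k,q,r)$ and $q^{r+1}$ columns.

Hence every factorization $m=kq_1\cdots q_t$ with prime powers $q_j\geq k$ gives an $m\times(m/k)^{r+1}$ matrix of coherence at most $r/k$. This recovers the column counts obtained in \cite{source}. Every composite $m$ has such a factorization, with $k$ its least prime factor.

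\section{Concluding Remarks:}
Letting the row blocks differ slightly in size reduces the existence of binary CS matrices of general row size to one division with remainder and two lines of inequalities. The exceptional sizes $p$, $p^2$ and $pq$ disappear for $m\geq8$, and the coherence tends to zero along all integers $m$. The algebraic construction remains useful when $m$ factorizes favorably and the largest number of columns is wanted.

\end{document}
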